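# Which Cooperative Goals Can Sequential Distributed MPC Realize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which goals can be encoded in the sequential distributed model predictive control (MPC) scheme of Köhler, Müller, and Allgöwer, whose coupling cost is a sum over the edges of a communication graph. A goal is a compact convex set of output configurations. It is realized if agents starting at rest converge to it, and stay put if they start in it. We assume standard tracking MPC ingredients and a bi-Lipschitz equilibrium map, and we allow all costs with a continuous, blockwise Lipschitz gradient, convex or not. Some cost realizes a goal exponentially fast if and only if two conditions hold. Within its affine hull, the goal is cut out by constraints on edges, and the direction space of this hull is the kernel of a positive semidefinite matrix with the sparsity of the graph. Otherwise, no cost realizes it with a worst-case error decaying faster than $t^{-1/2}$. The same conditions decide realizability at any rate on chordal graphs, for full-dimensional goals, and for almost every direction space. They do not in general: we construct a linear goal that a convex polynomial cost realizes, but that no cost realizes exponentially fast.

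## I. Introduction

Many tasks for multiagent systems are specified by a set of acceptable configurations. Vehicles should be equally spaced, generators should meet a demand, or consumers should respect a common budget. Which acceptable configuration is reached is left to the agents.

Köhler, Müller, and Allgöwer [1] address such tasks with distributed MPC. Each agent tracks an artificial reference, as in [3], and the references of neighbors are coupled by a *cost for cooperation*. This cost has to be convex, to vanish exactly on the goal, and to be a sum of terms involving two neighbors each. Given such a cost, the closed loop converges to the goal. The later scheme [2] optimizes jointly over all agents, allows terms involving whole neighborhoods, and is exponentially stable under quadratic bounds. Both works assume that a suitable cost is available and leave open when one exists.

For linear interaction laws, related questions have been answered. Linear constraints between two neighbors are treated in [4]. A generic affine formation can be stabilized by a symmetric linear protocol exactly when it is universally rigid [5], see also [6]. This rests on Connelly's stress matrices [7] and on the theorem of Gortler and Thurston [9] that generic universally rigid frameworks have a positive semidefinite stress matrix of maximal rank. For nongeneric frameworks, a sequence of stress matrices may be needed [10]. In the corresponding matrix completion problem, a single one always suffices exactly on chordal graphs [11], [12]. Growth orders of energies that depend on edge lengths are studied in [13].

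In this paper, we ask which convex goals the scheme of [1] can realize if the cost may be chosen freely. Under the assumptions of Section II, we obtain three answers.

1. Exponential realizability is equivalent to an edge condition and a stress condition. Neither involves the dynamics. If they hold, an explicit convex cost works. If not, no admissible cost does better than $t^{-1/2}$ (Theorem 1).
2. The same conditions are necessary for realizability at any rate if the graph is chordal, the goal is full-dimensional, or its direction space is generic (Theorem 2).
3. There is a linear goal that violates the stress condition and nevertheless has a convex polynomial cost for cooperation (Theorem 3).

For example, three or more agents can realize a nontrivial budget equation only on the complete graph, and the corresponding budget inequality on no graph at all.

In contrast to [4]–[6] and [9]–[12], our impossibility results cover arbitrary nonlinear edge terms and goals with inequalities. Theorem 3 shows that this matters, since nonquadratic convex costs encode linear goals that quadratic costs cannot. Several tools are classical: mixed differences from the theory of ridge functions [14], measures with equal marginals [15], the Markov property of graphical models [16], and the growth estimate at a dead core of an elliptic inequality. To our knowledge, the three theorems are new.

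Section II recalls the scheme, and Section III introduces the conditions on the goal. Section IV proves Theorems 1 and 2. Section V contains examples and Theorem 3, and Section VI concludes.

### A. Notation

The Euclidean distance from $y$ to a closed set $\mathcal C$ is $|y|_{\mathcal C}$, the affine hull of $\mathcal C$ is $\operatorname{aff}\mathcal C$, and $P_{\mathcal A}$ is the orthogonal projector onto a subspace $\mathcal A$. For a set $Q$ of agents, such as an edge, $y_Q$ collects their components of $y$, and $\mathcal C_Q=\{y_Q\mid y\in\mathcal C\}$. Symmetric matrices carry the trace inner product. The coefficient of $\lambda^n$ in a polynomial $P$ is $[\lambda^n]P$. The letters $c,C$ denote positive constants that depend only on the problem data and may change between occurrences.

## II. Multiagent system and distributed MPC scheme

We consider $m\ge2$ agents $x_i(t+1)=f_i(x_i(t),u_i(t))$ with individual constraints. They communicate over a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ selects a cooperation output $y_i$ from a compact convex set $\mathcal Y_i\subset\mathbb R^p$, and $g_i(y_i)$ is the corresponding equilibrium state. Let $\mathcal Y=\prod_i\mathcal Y_i$ and $g=(g_1,\dots,g_m)$.

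Let $W_i(x_i,y_i)$ be the optimal value of the MPC problem for tracking this equilibrium from $x_i$, with $W_i=\infty$ if it is infeasible. We need only the following properties.

**Assumption 1.** Each $g_i$ is Lipschitz continuous and injective with a Lipschitz continuous inverse. There are $\underline w,\bar w,\epsilon>0$ such that $W_i(x_i,y_i)$ is finite if $r:=\|x_i-g_i(y_i)\|\le\epsilon$. Whenever it is finite,
$$
\underline w r^2\le W_i(x_i,y_i)\le\bar w r^2,\qquad W_i(x_i^+,y_i)\le W_i(x_i,y_i)-\underline w r^2,
$$
where $x_i^+$ is the successor state under the first optimal input.

Apart from the Lipschitz inverse, these are the standard consequences of [1, Assumptions 1–3], with constants uniform in the reference and a horizon of at least one. For $r>\epsilon$, the upper bound follows from compactness of the constraints. The inverse is Lipschitz if, e.g., the output is a Lipschitz function of the state.

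**Definition 1.** A *goal* is a nonempty compact convex set $\mathcal C\subseteq\mathcal Y$. A continuous function $V:\mathcal Y\to\mathbb R$

- is *separable* if $V(y)=\sum_{e\in\mathcal E}V_e(y_e)$;
- is an *admissible cost* if it is separable and continuously differentiable, and $\nabla_iV$ is Lipschitz in $y_i$, uniformly in the other arguments;
- *indicates* $\mathcal C$ if it is nonnegative with zero set $\mathcal C$.

A *cost for cooperation* is a convex admissible cost that indicates $\mathcal C$.

The last notion is that of [1, Definition 1 and Assumption 4], because by compactness, indicating $\mathcal C$ is equivalent to the $\mathcal K_\infty$ bounds required there. The summands $V_e$ can be chosen as regular as $V$, by expressing them through values of $V$ with all but at most two arguments frozen.

**Algorithm 1** ([1]). At each time $t\ge0$:

1. For $i=1,\dots,m$ in turn, agent $i$ chooses $y_i(t)$ as a minimizer over $w\in\mathcal Y_i$ of
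$$
W_i(x_i(t),w)+V\big(y_1(t),\dots,y_{i-1}(t),w,y_{i+1}(t-1),\dots,y_m(t-1)\big).
$$
2. Each agent applies the first input of the sequence that attains $W_i(x_i(t),y_i(t))$.

By separability, Step 1 needs only the outputs of neighbors. As in [1], we take the minima to be attained and fix a rule for breaking ties. The system *starts at rest at* $y^0\in\mathcal Y$ if $x(0)=g(y^0)$ and $y(-1)=y^0$.

**Definition 2.** An admissible cost *realizes* $\mathcal C$ if $|y(t)|_{\mathcal C}\to0$ for every start at rest, and $y(t)=y^0$ for all $t$ whenever $y^0\in\mathcal C$. Its *worst-case error* is $d(t)=\sup_{y^0\in\mathcal Y}|y(t)|_{\mathcal C}$.

**Remark 1.** The second requirement expresses self-organization: every configuration in the goal is accepted. Without it, one could steer the agents to a single point of $\mathcal C$ chosen in advance. All our impossibility statements refer to Definition 2.

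## III. Conditions on the cooperative goal

Let $\mathcal A\subseteq\mathbb R^{mp}$ be the *direction space* of $\mathcal C$, i.e., the linear subspace parallel to $\operatorname{aff}\mathcal C$. Let $\mathbb S_{\mathcal G}$ consist of the symmetric $mp\times mp$ matrices whose $(i,j)$ block vanishes for all distinct nonadjacent $i,j$. Then $\mathbb S_{\mathcal G}^\perp$ consists of those whose diagonal and edge blocks vanish.

**Definition 3.** We introduce the edge, stress, and rigidity conditions.

- **(E)** $\mathcal C=\{y\in\operatorname{aff}\mathcal C\mid y_e\in\mathcal C_e\text{ for all }e\in\mathcal E\}$.
- **(S)** There is a positive semidefinite $\Omega\in\mathbb S_{\mathcal G}$ with $\ker\Omega=\mathcal A$.
- **(R)** Every positive semidefinite $M$ with $M-P_{\mathcal A}\in\mathbb S_{\mathcal G}^\perp$ has its range in $\mathcal A$.

The right-hand side of (E) lies in $\mathcal Y$. Hence, (E) holds whenever $\mathcal C$ is the intersection of $\mathcal Y$ with an affine space. Condition (S) is a semidefinite feasibility problem, and (R) is the analogue of dimensional rigidity [8].

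We call $X\in\mathbb S_{\mathcal G}^\perp$ an *obstruction* if the form $w^\top Xw$ is nonnegative and not identically zero on $\mathcal A^\perp$. The first part of the next lemma is standard duality. The second is a version of the theorem in [9] for subspaces, for which we give a short direct proof.

**Lemma 1.** 1) Condition (S) fails if and only if there is an obstruction. In particular, (S) implies (R).

2) Among the subspaces of any given dimension, those satisfying (R) but not (S) form a set of measure zero.

*Proof of 1).* Let $\mathbb S_{\mathcal A}$ be the space of symmetric matrices that annihilate $\mathcal A$. Suppose that $\mathbb S_{\mathcal G}\cap\mathbb S_{\mathcal A}$ contains no matrix that is positive definite on $\mathcal A^\perp$. By separation, it is then orthogonal to a nonzero positive semidefinite $D\in\mathbb S_{\mathcal A}$. Write $D=X+X'$ with $X\in\mathbb S_{\mathcal G}^\perp$ and $X'\in\mathbb S_{\mathcal A}^\perp$. The form of $X'$ vanishes on $\mathcal A^\perp$, so $X$ is an obstruction.

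Conversely, an obstruction $X$ and a matrix $\Omega$ as in (S) would give $0=\operatorname{tr}(\Omega X)>0$. Finally, if $M$ violates (R), then $M-P_{\mathcal A}$ is an obstruction.

*Proof of 2).* Let $X$ be an obstruction for $\mathcal A$. For small $\tau>0$, define $\mathcal A_\tau$ by $\mathcal A_\tau^\perp=(I+\tau X)\mathcal A^\perp$. For $w\in\mathcal A^\perp$ and $w'=(I+\tau X)w$,
$$
w'^\top Xw'\ge w^\top Xw+\tau\|Xw\|^2\ge\tfrac\tau4\|Xw'\|^2 .
$$
By Young's inequality, $P_{\mathcal A_\tau}+\kappa X$ is therefore positive semidefinite for small $\kappa>0$. Its form is not identically zero on $\mathcal A_\tau^\perp$, so $\mathcal A_\tau$ violates (R).

Let $\mathcal N$ be the semialgebraic set of subspaces violating (R). We have shown that the subspaces in question lie in $\overline{\mathcal N}\setminus\mathcal N$. If nonempty, this set has smaller dimension than $\mathcal N$ [17, Proposition 2.8.13], and hence measure zero. ∎

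## IV. Analysis of realizability

Assumption 1 holds throughout this section. We first relate the closed loop to the cost, and then derive the restrictions that separability places on the cost.

For a start at rest, define
$$
r(t)=\|x(t)-g(y(t))\|,\qquad J(t)=\sum_iW_i(x_i(t),y_i(t))+V(y(t)),
$$
with $r(-1)=0$ and $J(-1)=V(y^0)$. Inequality (1) below is the basic Lyapunov estimate of [1].

**Lemma 2.** For every admissible cost and all $t\ge0$,
$$
J(t)\le J(t-1)-\underline w\,r(t-1)^2, \tag{1}
$$
$$
\|y(t)-y(t-1)\|\le C\big(r(t)+r(t-1)\big), \tag{2}
$$
$$
\|y(t)-y^0\|\le C\sqrt{(t+1)\big(V(y^0)-\min V\big)}. \tag{3}
$$
If $V$ realizes $\mathcal C$, then $V-\min V$ indicates $\mathcal C$.

*Proof.* Each agent may keep its previous cooperation output. Summing the resulting inequalities over the agents and using Assumption 1 gives (1). Assumption 1 also gives $\underline w\|x(t)-g(y(t-1))\|^2\le\bar w\,r(t-1)^2$, and (2) follows since $g^{-1}$ is Lipschitz. By (1), $\underline w\sum_tr(t)^2\le V(y^0)-\min V$. Then (2) and the Cauchy–Schwarz inequality yield (3).

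Now let $V$ realize $\mathcal C$, and start at rest at $z\in\mathcal C$. No agent moves, although $W_i(g_i(z_i),w)\le C\|w-z_i\|^2$ for $w$ near $z_i$. Hence, $\nabla V(z)^\top(y-z)\ge0$ for all $y\in\mathcal Y$. Applied in both directions along segments in $\mathcal C$, this shows that $V$ has a constant value $v$ on $\mathcal C$.

For any $y^0$, we have $V(y^0)\ge J(t)\ge V(y(t))\to v$, so $v=\min V$. If $V(y^0)=v$, then $y(t)=y^0$ by (3), and convergence forces $y^0\in\mathcal C$. ∎

The next lemma recovers the convergence result of [1] in our setting and adds a rate, similarly to [2].

**Lemma 3.** A cost for cooperation with Lipschitz gradient realizes $\mathcal C$. If $V(y)\ge c|y|_{\mathcal C}^2$, then $d(t)$ decays exponentially.

*Proof.* Starts in $\mathcal C$ are covered by (3). Let $z\in\mathcal C$ be nearest to $y(t)$, and put $\ell=\|y(t)-z\|$.

Suppose first that $r(t)\le\epsilon/2$. For $0<\theta\le\theta_0$ with a fixed small $\theta_0$, the candidate $y_i(t)+\theta(z_i-y_i(t))$ is feasible, with tracking cost at most $C(r(t)^2+\theta^2\ell^2)$. Let $y^i$ be the argument of $V$ after agent $i$'s update. Optimality and the Lipschitz gradient give
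$$
\theta\,\nabla_iV(y^i)^\top(y_i(t)-z_i)\le C\big(r(t)^2+\theta^2\ell^2\big).
$$
Replacing $y^i$ by $y(t)$ causes an error of at most $C\theta\ell\|y(t)-y(t-1)\|$. We sum over $i$ and use convexity and (2) to obtain
$$
\theta V(y(t))\le C\big(r(t)^2+r(t-1)^2+\theta^2\ell^2\big). \tag{4}
$$
If $r(t)>\epsilon/2$, then (4) holds because $V$ is bounded.

Since $r(t)\to0$ and $\theta$ is arbitrarily small, $V(y(t))\to0$, and thus $|y(t)|_{\mathcal C}\to0$. Under quadratic growth, a fixed small $\theta$ absorbs the last term of (4). With (1),
$$
J(t+1)\le J(t)\le C\big(r(t)^2+r(t-1)^2\big)\le C\big(J(t-1)-J(t+1)\big).
$$
Hence, $J(t)\ge c|y(t)|_{\mathcal C}^2$ decays exponentially, uniformly in $y^0$. ∎

We now turn to necessary conditions. The following lemma shows that, within its affine hull, the boundary of a goal must be visible on the edges.

**Lemma 4.** If a separable function indicates $\mathcal C$, then (E) holds.

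*Proof.* Let $\mathcal K\supseteq\mathcal C$ be the right-hand side of (E), and suppose that $\mathcal K\ne\mathcal C$. All topological notions in this proof refer to $\operatorname{aff}\mathcal C$.

By convexity, some boundary point of $\mathcal C$ is interior to $\mathcal K$. Take an interior point $z'$ of $\mathcal C$ close to it, and let $z$ be a boundary point of $\mathcal C$ nearest to $z'$. Then $z$ is interior to $\mathcal K$, and the open ball $B$ with center $z'$ and radius $\|z-z'\|$ lies in $\mathcal C$. A hyperplane supporting $\mathcal C$ at $z$ also supports $B$. Thus, $\nu=z-z'$ satisfies $\nu^\top y\le\nu^\top z$ on $\mathcal C$.

Fix an edge $e$. If $\nu$ were orthogonal to $\{a\in\mathcal A\mid a_e=0\}$, then $\nu^\top y$ would be determined by $y_e$ on $\operatorname{aff}\mathcal C$. The inequality $\nu^\top y\le\nu^\top z$ would then hold on $\mathcal K$, which is impossible because $z$ is interior. So there is $a^e\in\mathcal A$ with $(a^e)_e=0$ and $\nu^\top a^e<0$.

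Put $a^F=\sum_{e\in F}a^e$. After scaling down all $a^e$ by a common factor, $y+a^F\in B$ for every nonempty $F\subseteq\mathcal E$ and every $y\in\operatorname{aff}\mathcal C$ near $z$. Since $V_e$ is unaffected by a shift along $a^e$,
$$
\sum_{F\subseteq\mathcal E}(-1)^{|F|}V(y+a^F)=0 .
$$
All terms with $F\neq\emptyset$ vanish, so $V(y)=0$. Hence, $z$ is interior to $\mathcal C$, a contradiction. ∎

In the next two proofs, we translate so that $0$ lies in the relative interior of $\mathcal C$, and we put $\mathcal T=\prod_i\mathcal A_{\{i\}}$. A neighborhood of $0$ in $\mathcal T$ lies in $\prod_i\mathcal C_{\{i\}}\subseteq\mathcal Y$.

**Lemma 5.** Let a separable function indicate $\mathcal C$.

1) Condition (R) holds.

2) Let $a\in\mathcal A$ vanish on a set $Q$ of agents, and let $U$ be a connected component of $\mathcal G-Q$. Then the vector $a'$ that equals $a$ on $U$ and vanishes elsewhere belongs to $\mathcal A$.

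*Proof of 1).* Let $M$ be as in (R). It has the same diagonal blocks as $P_{\mathcal A}$, so its range lies in $\mathcal T$. Let $u$ be uniformly distributed on a small ball around $0$ in $\mathbb R^{mp}$. For any matrix $K$, the law of $Ku$ depends only on $KK^\top$. Therefore, $(M^{1/2}u)_e$ and $(P_{\mathcal A}u)_e$ have the same law for each edge $e$, and
$$
\mathbb E\,V(M^{1/2}u)=\mathbb E\,V(P_{\mathcal A}u)=0 .
$$
Thus, $M^{1/2}u\in\mathcal C$ almost surely, and the range of $M$ lies in $\mathcal A$.

*Proof of 2).* We may take $a$ small. Comparing edge by edge gives $V(a')+V(a-a')=V(a)+V(0)=0$, so $a'\in\mathcal C$. ∎

Without (S), every admissible cost is flat to fourth order at some points near the goal. The reason is that an obstruction is a differential equation satisfied by all separable functions.

**Lemma 6.** Let an admissible cost $V$ indicate $\mathcal C$, and let (S) fail. For every sufficiently small $\tau>0$, there is $y\in\mathcal Y$ with $|y|_{\mathcal C}\ge c\tau$ and $V(y)\le C\tau^4$.

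*Proof.* Let $X$ be an obstruction. Its form is nonnegative on $\mathcal A^\perp$ and vanishes on each block $\mathcal A_{\{i\}}^\perp$. Hence, $\mathcal T^\perp$ lies in the kernel of its restriction to $\mathcal A^\perp$. As $P_{\mathcal T}$ is block diagonal, $P_{\mathcal T}XP_{\mathcal T}$ is again an obstruction, and we replace $X$ by it. Then
$$
X=SS^\top+\sum_l\big(a_lb_l^\top+b_la_l^\top\big),
$$
where $a_l\in\mathcal A$, $b_l\in\mathcal T$, and $S$ has $k\ge1$ linearly independent columns in $\mathcal T\cap\mathcal A^\perp$.

Consider $V$ on $\mathcal T$ near $0$, where its gradient is small. A gradient step in a single block cannot make $V$ negative, so the descent lemma gives $\|\nabla V\|^2\le CV$ there. Choose a smooth function $\chi$ on $\mathcal A$ with support near $0$ and $\int\chi^2=1$. For small $w\in\mathbb R^k$, put
$$
\varphi(w)=\int_{\mathcal A}V(a+Sw)\,\chi(a)^2\,da .
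$$
Then $\varphi\ge0$ and $\varphi(0)=0$.

Suppose for the moment that $V$ is smooth. Its Hessian lies in $\mathbb S_{\mathcal G}$, so $\operatorname{tr}(X\nabla^2V)=0$. Integration by parts gives $\Delta\varphi=\psi$, where
$$
\psi(w)=4\sum_l\int_{\mathcal A}\partial_{b_l}V(a+Sw)\,\chi(a)\,\partial_{a_l}\chi(a)\,da .
$$
Consequently, the mean $\bar\varphi(\tau)$ of $\varphi$ over the sphere of radius $\tau$ satisfies
$$
\bar\varphi(\tau)-\varphi(0)=\int_0^\tau\frac sk\Big(\text{mean of }\psi\text{ over }\{\|w\|\le s\}\Big)\,ds. \tag{5}
$$
Identity (5) involves only first derivatives of $V$. Mollification in $\mathcal T$ preserves separability, so (5) holds for the given $V$ as well.

By the Cauchy–Schwarz inequality, $|\psi|\le C\sqrt\varphi$. With $H(\tau)=\max_{s\le\tau}\bar\varphi(s)$, Jensen's inequality and (5) give $H(\tau)\le C\tau^2\sqrt{H(\tau)}$. Hence, $H(\tau)\le C\tau^4$, and some $y=a+Sw$ with $\|w\|=\tau$ satisfies $V(y)\le C\tau^4$. Finally, $|y|_{\mathcal C}\ge\|Sw\|\ge c\tau$. ∎

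We can now characterize the goals that are achievable at an exponential rate.

**Theorem 1.** Let Assumption 1 hold. For a goal $\mathcal C$, the following are equivalent.

1. Conditions (E) and (S) hold.
2. There is a cost for cooperation with Lipschitz gradient and $c|y|_{\mathcal C}^2\le V(y)\le C|y|_{\mathcal C}^2$.
3. Some admissible cost realizes $\mathcal C$ with exponentially decaying $d(t)$.
4. Some admissible cost realizes $\mathcal C$ with $\liminf_{t\to\infty}\sqrt t\,d(t)=0$.

If they hold, a suitable cost is
$$
V(y)=(y-z)^\top\Omega(y-z)+\sum_{e\in\mathcal E}|y_e|_{\mathcal C_e}^2, \tag{6}
$$
with any $z\in\mathcal C$ and $\Omega$ from (S).

*Proof.* Assume statement 1. The function (6) is convex and separable, has a Lipschitz gradient, and is at most $C|y|^2_{\mathcal C}$. It does not depend on the choice of $z$, which we take in the relative interior of $\mathcal C$. There is $\varrho>0$ such that each $\mathcal C_e$ contains the ball of radius $\varrho$ around $z_e$ in $z_e+\mathcal A_e$.

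Let $y'$ be the projection of $y$ onto $\operatorname{aff}\mathcal C$. By (S), $\|y-y'\|$ and all $|y'_e|_{\mathcal C_e}$ are at most $\kappa:=C\sqrt{V(y)}$. If $\kappa=0$, then $y\in\mathcal C$ by (E). Otherwise, let $\pi_e\in\mathcal C_e$ be nearest to $y_e'$, and put $y''=z+\frac{\varrho}{\varrho+\kappa}(y'-z)$. Then
$$
y''_e=\frac{\varrho}{\varrho+\kappa}\,\pi_e+\frac{\kappa}{\varrho+\kappa}\Big(z_e+\frac\varrho\kappa(y'_e-\pi_e)\Big)\in\mathcal C_e .
$$
By (E), $y''\in\mathcal C$. Since $\|y-y''\|\le C\kappa$, statement 2 follows.

Statement 2 implies statement 3 by Lemma 3, and statement 3 implies statement 4.

Assume statement 4. By Lemma 2, we may suppose that $V$ indicates $\mathcal C$, and Lemma 4 gives (E). If (S) fails, start at rest at the point provided by Lemma 6. By (3),
$$
d(t)\ge c\tau-C\tau^2\sqrt{t+1}.
$$
Choosing $\tau$ as a small fixed multiple of $(t+1)^{-1/2}$ gives $d(t)\ge c(t+1)^{-1/2}$ for all $t$, a contradiction. ∎

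In many situations, the rate plays no role.

**Theorem 2.** Let Assumption 1 hold. If some admissible cost realizes a goal $\mathcal C$, or merely some separable function indicates it, then (E) and (R) hold. Moreover, (S) holds, so that (6) realizes $\mathcal C$ exponentially fast, in each of the following cases:

1. $\mathcal C$ has nonempty interior in $\mathbb R^{mp}$;
2. $\mathcal G$ is chordal;
3. $\mathcal A$ lies outside the null set of Lemma 1.

On a chordal graph, the realizable goals are exactly those defined by closed convex constraints on edges and affine equations on cliques.

*Proof.* Lemmas 2, 4, and 5 give (E) and (R). In case 1, take $\Omega=0$. Case 3 is Lemma 1.

In case 2, number the agents so that the earlier neighbors $N_i$ of each agent $i$ form a clique, and put $Q_i=N_i\cup\{i\}$. The component $U_i$ of $i$ in $\mathcal G-N_i$ contains no earlier agent. Otherwise, take a shortest path in $\mathcal G-N_i$ from $i$ to an earlier agent. Its latest vertex is an inner vertex. The two neighbors of this vertex on the path are earlier and therefore adjacent, so the path can be shortened.

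We claim that
$$
\mathcal A=\{b\mid b_{Q_i}\in\mathcal A_{Q_i}\text{ for all }i\}. \tag{7}
$$
The right-hand side contains $\mathcal A$. Let $b$ belong to it and vanish on the agents $1,\dots,i-1$. Choose $a\in\mathcal A$ with $a_{Q_i}=b_{Q_i}$. It vanishes on $N_i$, so its restriction $a'$ to $U_i$ lies in $\mathcal A$ by Lemma 5. Then $b-a'$ vanishes on $1,\dots,i$, and induction proves (7).

The sum of the projectors onto the spaces $\mathcal A_{Q_i}^\perp$, padded with zeros, now satisfies (S). Together, (E) and (7) describe $\mathcal C$ by edge constraints and clique equations.

Conversely, suppose that $\mathcal C$ has such a description within $\mathcal Y$. The sum of the squared distances to these constraints is a cost for cooperation with Lipschitz gradient, and Lemma 3 applies. ∎

## V. Budgets, spacing, and a slow goal

All outputs in this section are scalar, and Assumption 1 holds.

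### A. Budgets and equal spacing

Let $m\ge3$, $\mathcal Y=[0,1]^m$, and $0<\beta<m$.

The goal $\sum_iy_i=\beta$ is realizable if and only if $\mathcal G$ is complete. On the complete graph, take $\Omega=\mathbf 1\mathbf 1^\top$. If $i$ and $j$ are not adjacent, apply Lemma 5 to the vector with entries $a_i=1$, $a_j=-1$, and zeros elsewhere.

The goal $\sum_iy_i\le\beta$ is realizable on no graph. Indeed, the point $\min\{1,\beta/2\}\mathbf 1$ violates the budget but satisfies all constraints on the right-hand side of (E).

Next, require that all differences $y_{i+1}-y_i$ are equal, with the spacing left free. On the path $1,\dots,m$, this is impossible, by Lemma 5 with $a_i=i-2$ and $Q=\{2\}$. Adding the edge $\{1,m\}$ makes the goal exponentially realizable, since
$$
\sum_{i=1}^{m-1}(y_{i+1}-y_i)^2-\frac{(y_m-y_1)^2}{m-1}
$$
provides (S) by the Cauchy–Schwarz inequality.

### B. A relay that fails

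Conditions (E) and (R) are not sufficient. On the cycle $1,2,3,4$ with $\mathcal Y=[-1,1]^4$, consider the goal
$$
y_1=y_2,\qquad y_2+y_3+y_4=0,
$$
in which agent 1 relays $y_2$ to agent 4. Configurations of this type appear in [12, Lemma 3.4].

Condition (E) holds. For $M$ as in (R), the edge $\{1,2\}$ forces the first two rows of $M$ to coincide. The two remaining entries are then determined, so $M=P_{\mathcal A}$ and (R) holds.

Suppose that an admissible cost indicates this goal. Its gradient vanishes on the goal near $0$, so
$$
\partial_1V_{12}(y_1,y_1)+\partial_1V_{14}(y_1,y_4)=0
$$
for all small $y_1,y_4$. Thus, near $0$, $V_{14}$ is a function of $y_1$ plus a function of $y_4$, and $V$ is separable with respect to the path $1,2,3,4$. The second part of Lemma 5, whose proof is local, applies to $a=(1,1,0,-1)$ and $Q=\{3\}$. It gives the false conclusion $(0,0,0,-1)\in\mathcal A$. By Lemma 2, the goal is not realizable.

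### C. A goal that can only be realized slowly

The previous example might suggest that (S) is always necessary. We now show that it is not, even for convex costs. Let
$$
\gamma_\lambda=(1,\lambda,\lambda^2),\qquad q(v)=v_1v_3-v_2^2,
$$
so that $q(\gamma_\lambda)=0$. Place an agent at each point of
$$
\mathcal V_R=\{n_0\gamma_0+n_1\gamma_1+n_2\gamma_2\mid n_l\in\mathbb Z,\ |n_l|\le R\},
$$
and connect distinct agents $v,v'$ if $q(v-v')=0$. This graph is connected. With $\mathcal Y_v=[-1,1]$, the goal is
$$
\mathcal C=\{y\in\mathcal Y\mid y_v=s_0+sv_1\text{ for all }v,\text{ for some }s_0,s\in\mathbb R\}. \tag{8}
$$
In words, the agents in each layer $v_1=\text{const}$ agree, and the layers are equally spaced.

**Theorem 3.** Let Assumption 1 hold and let $R$ be sufficiently large. The goal (8) has a polynomial cost for cooperation and is therefore realizable. However, (S) fails. Hence, no quadratic cost realizes it, and every admissible cost that does has $d(t)\ge c(t+1)^{-1/2}$.

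*Proof.* The cost is constructed in the Appendix, and Lemma 3 applies to it.

Let $\Omega\in\mathbb S_{\mathcal G}$ be positive semidefinite with $\mathcal A\subseteq\ker\Omega$. Write $\mathbf v_l$ for the vector with entries $v_l$. Using sparsity, and expanding $q(v-v')$ with $\Omega\mathbf 1=\Omega\mathbf v_1=0$, we get
$$
0=\sum_{v,v'}\Omega_{vv'}\,q(v-v')=2\,\mathbf v_2^\top\Omega\mathbf v_2 .
$$
Thus, $\mathbf v_2\in\ker\Omega$, although $\mathbf v_2\notin\mathcal A$. So (S) fails, and the proof of Theorem 1 gives the lower bound.

Finally, a quadratic cost realizing $\mathcal C$ would have $\mathcal C$ as its set of minimizers by Lemma 2. As $0\in\mathcal C$ is interior to $\mathcal Y$, its Hessian would satisfy (S). ∎

## VI. Conclusion

Under Assumption 1, the convex goals that the scheme of [1] can realize exponentially fast are exactly those satisfying the edge and stress conditions. For all other convex goals, any admissible cost either fails to realize the goal or has a worst-case error of order at least $t^{-1/2}$. Both alternatives occur, even among goals satisfying (E) and (R).

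We have not classified realizability at arbitrary rates for goals that satisfy (E) and (R) but not (S). Their direction spaces form a null set, and they do not need separate treatment on chordal graphs, where Theorem 2 is complete. Nonconvex goals, such as the distance-based formations in [1], are not covered. It also remains open how small the graph in Theorem 3 can be.

## References

[1] M. Köhler, M. A. Müller, and F. Allgöwer. Distributed MPC for self-organized cooperation of multiagent systems. *IEEE Trans. Autom. Control*, 2024. Extended version: arXiv:2210.10128.

[2] M. Köhler, M. A. Müller, and F. Allgöwer. Distributed model predictive control for dynamic cooperation of multi-agent systems. arXiv:2504.00225, 2025.

[3] D. Limón, A. Ferramosca, I. Alvarado, and T. Alamo. Nonlinear MPC for tracking piece-wise constant reference signals. *IEEE Trans. Autom. Control*, 63(11), 2018.

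[4] Z. Lu and S. Mou. Distributed optimization under edge agreements: A continuous-time algorithm. arXiv:2305.17240, 2023.

[5] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han. Necessary and sufficient graphical conditions for affine formation control. *IEEE Trans. Autom. Control*, 61(10), 2016.

[6] S. Zhao. Affine formation maneuver control of multiagent systems. *IEEE Trans. Autom. Control*, 63(12), 2018.

[7] R. Connelly. Rigidity and energy. *Invent. Math.*, 66, 1982.

[8] A. Y. Alfakih. On dimensional rigidity of bar-and-joint frameworks. *Discrete Appl. Math.*, 155, 2007.

[9] S. J. Gortler and D. P. Thurston. Characterizing the universal rigidity of generic frameworks. *Discrete Comput. Geom.*, 51, 2014.

[10] R. Connelly and S. J. Gortler. Iterative universal rigidity. *Discrete Comput. Geom.*, 53, 2015.

[11] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM J. Optim.*, 25, 2015.

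[12] S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. arXiv:1603.09586, 2016.

[13] S. J. Gortler, M. Holmes-Cerfon, and L. Theran. Higher order rigidity and energy. arXiv:2506.03108, 2025.

[14] A. Pinkus. *Ridge Functions*. Cambridge Univ. Press, 2015.

[15] P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp. Sets uniquely determined by projections on axes I. Continuous case. *SIAM J. Appl. Math.*, 50, 1990.

[16] S. L. Lauritzen. *Graphical Models*. Oxford Univ. Press, 1996.

[17] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[18] H. Matsumura. *Commutative Ring Theory*. Cambridge Univ. Press, 1986.

## Appendix: Construction of the cost in Theorem 3

Convex terms on triangles will confine $y$ to a five-dimensional space. On this space, we prescribe a polynomial of high degree that detects the direction $\mathbf v_2$, and we then lift it to a separable function.

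### A. Triangles and coordinates

Let $\Lambda$ be the lattice generated by the $\gamma_\lambda$, $\lambda\in\mathbb Z$. Their third differences in $\lambda$ vanish, so any three consecutive ones form a basis. The lattice contains $\gamma_\infty:=\gamma_0-2\gamma_1+\gamma_2=(0,0,2)$, and $q(\gamma_\infty)=0$.

Let $I=\{0,\dots,36\}$. A *triangle* $\alpha=(v,\lambda)\in\Lambda\times I$ consists of the pairwise adjacent points $v$ and $v\pm\gamma_\lambda$. For $y:\Lambda\to\mathbb R$, put
$$
\mu_\alpha=\tfrac12(y_{v+\gamma_\lambda}-y_{v-\gamma_\lambda}),\qquad
\delta_\alpha=\tfrac12(y_{v+\gamma_\lambda}-2y_v+y_{v-\gamma_\lambda}).
$$
Define the linear functionals
$$
s_0=y_0,\qquad s=y_{\gamma_0}-y_0,\qquad \zeta=\tfrac12(y_{\gamma_\infty}-y_0),
$$
$$
\zeta'=\tfrac12(y_{\gamma_0+\gamma_\infty}-y_{\gamma_0}),\qquad \xi=y_{\gamma_1}-y_0-s-\zeta,
$$
and the function
$$
\beta(v)=s_0+sv_1+\xi v_2+\zeta v_3+(\zeta'-\zeta)q(v).
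$$
The map $y\mapsto\beta$ is a projection onto $\mathcal B=\operatorname{span}\{1,v_1,v_2,v_3,q\}$. Since $q(\gamma_\lambda)=0$, both $\beta(v+\gamma_\lambda)-\beta(v)$ and $\beta(v)-\beta(v-\gamma_\lambda)$ equal
$$
\gamma_\lambda^\top\nabla\beta(v)=s+\lambda\xi+\lambda^2\zeta+(\zeta'-\zeta)(v_3-2\lambda v_2+\lambda^2v_1). \tag{9}
$$

**Lemma 7.** For all $v\in\Lambda$ and $\lambda_0\in I$, the functional $y\mapsto y_v-\beta(v)$ is a finite linear combination of the $\delta_\alpha$ with $\lambda\ne\lambda_0$.

*Proof.* By linear duality, it suffices to show that $y\in\mathcal B$ if all these $\delta_\alpha$ vanish. Such a $y$ is affine along three consecutive $\gamma_\lambda$, and hence is a polynomial in $v$ of degree at most three. Therefore, $2\delta_\alpha=\gamma_\lambda^\top\nabla^2y(v)\gamma_\lambda$.

This quartic in $\lambda$ has at least five roots and vanishes identically. Thus, $\partial_{11}y=\partial_{12}y=\partial_{23}y=\partial_{33}y=0$ and $\partial_{22}y=-2\partial_{13}y$. It follows that $\partial_{13}y$ is constant, so $y\in\mathcal B$. ∎

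### B. Lifting a polynomial to the edges

Give $s,\xi,\zeta,\zeta'$ the weights $0,1,2,2$. A polynomial in these variables has *weight at least* $k$ if each of its monomials does.

**Lemma 8.** Let $\phi$ be a polynomial of degree at most $18$, and let $3\le n\le36$. There are finitely supported $\omega_\lambda:\Lambda\to\mathbb R$ such that
$$
U_{\phi,n}(y)=\sum_{\lambda\in I}\sum_{v\in\Lambda}\omega_\lambda(v)\,\phi(y_{v+\gamma_\lambda}-y_v)
$$
has the following properties.

1. $U_{\phi,n}(\beta)=[\lambda^n]\,\phi(s+\lambda\xi+\lambda^2\zeta)$.
2. Each $\partial U_{\phi,n}/\partial y_v$, evaluated at $\beta$, has weight at least $n-2$.

*Proof.* By Lagrange interpolation, choose $\sigma_\lambda$ with $\sum_{\lambda\in I}\sigma_\lambda P(\lambda)=[\lambda^n]P$ whenever $\deg P\le36$. Write $\hat\omega_\lambda(\theta)=\sum_v\omega_\lambda(v)e^{\theta^\top v}$. Finite sums of this form make up a ring $\mathcal R$ of Laurent polynomials in three variables, whose completion at $\theta=0$ is $\mathbb R[[\theta]]$. Consider the linear system
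$$
\sum_{\lambda\in I}\lambda^j\big(e^{\theta^\top\gamma_\lambda}-1\big)\hat\omega_\lambda(\theta)=0,\qquad j=0,\dots,n-3. \tag{10}
$$
Since $\lambda^j\theta^\top\gamma_\lambda$ has degree less than $n$ in $\lambda$, it has the power series solution
$$
\hat\omega_\lambda(\theta)=\sigma_\lambda\,\frac{\theta^\top\gamma_\lambda}{e^{\theta^\top\gamma_\lambda}-1}. \tag{11}
$$
The completion of a Noetherian ring is flat over it. Hence, every solution over the completion of a homogeneous linear system with coefficients in the ring is a linear combination, over the completion, of solutions in the ring [18, Theorems 8.8 and 7.6]. Approximating the coefficients of this combination by elements of $\mathcal R$, we obtain a solution of (10) in $\mathcal R$ that agrees with (11) through degree $18$. This defines the $\omega_\lambda$.

The vector $\theta_\lambda=(\lambda^2,-2\lambda,1)$ is orthogonal to $\gamma_\lambda$. Therefore, $\hat\omega_\lambda(\tau\theta_\lambda)=\sigma_\lambda+O(\tau^{19})$. This means that
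$$
\sum_v\omega_\lambda(v)P(\theta_\lambda^\top v)=\sigma_\lambda P(0)
$$
whenever $\deg P\le18$. With (9), property 1 follows.

Next,
$$
\frac{\partial U_{\phi,n}}{\partial y_v}(\beta)=\sum_{\lambda\in I}\big(\omega_\lambda(v-\gamma_\lambda)-\omega_\lambda(v)\big)\,\phi'\big(\gamma_\lambda^\top\nabla\beta(v)\big).
$$
By (9), the coefficient of $\lambda^j$ in the last factor has weight at least $j$. By (10), all terms with $j\le n-3$ cancel, which proves property 2. ∎

We apply the lemma to
$$
\Phi(s,\xi,\zeta)=[\lambda^{14}]\,x^8+[\lambda^{16}]\big(x^{10}+x^{16}+x^{18}\big),\qquad x=s+\lambda\xi+\lambda^2\zeta .
$$

**Lemma 9.** Near $0$, the Hessian of $\Phi$ with respect to $(s,\xi)$ is at least $c\varrho^{16}$ times the identity, where $\varrho=|\xi|+|\zeta|^{1/2}$.

*Proof.* The first term of $\Phi$ is $8s\zeta^7+28\xi^2\zeta^6$. The second is a combination, with positive coefficients, of
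$$
\xi^{16},\quad \xi^4\zeta^6,\quad s\xi^{14}\zeta,\quad s\xi^2\zeta^7,\quad s^2\xi^{16},\quad s^2\xi^{12}\zeta^2,\quad s^2\zeta^8
$$
and of monomials of weight $16$ that are divisible by $s^3$. Hence, near $0$,
$$
\Phi_{ss}\ge c\varrho^{16},\qquad
\Phi_{\xi\xi}\ge c(\zeta^6+\varrho^{14}),\qquad
|\Phi_{s\xi}|\le C\big(|\zeta|\varrho^{13}+|s|\varrho^{15}\big).
$$
Moreover,
$$
\zeta^2\varrho^{10}=\varrho^{2/3}(\zeta^6)^{1/3}(\varrho^{14})^{2/3}\le\varrho^{2/3}(\zeta^6+\varrho^{14}).
$$
Thus, $\Phi_{s\xi}^2\le C(\varrho^{2/3}+s^2)\Phi_{ss}\Phi_{\xi\xi}\le\frac14\Phi_{ss}\Phi_{\xi\xi}$ near $0$, and the claim follows. ∎

### C. The cost and its convexity

Let $U_0$ be the sum of the two functions that Lemma 8 provides for $\Phi$, and put
$$
U(y)=U_0(y)+U_0\big(y(\cdot+\gamma_0)\big).
$$
On $\mathcal B$, the translation replaces $(s,\xi,\zeta,\zeta')$ by $(s,\xi,\zeta',2\zeta'-\zeta)$, which preserves weights.

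Let $\mathcal S\subset\Lambda$ be a finite set containing $\mathcal V_1$ and all points on which $U$ and $\beta$ depend. Put $\eta=(y-\beta)|_{\mathcal S}$. Expanding $U$ around $\beta$ gives
$$
U(y)=\Phi(s,\xi,\zeta)+\Phi(s,\xi,\zeta')+F^\top\eta+G. \tag{12}
$$
Here, the entries of $F$ are polynomials in $(s,\xi,\zeta,\zeta')$ of weight at least $12$. The remainder $G$ is a polynomial in $(s,\xi,\zeta,\zeta',\eta)$ whose monomials have degree at least two in $\eta$.

Fix $R$ so large that $\mathcal V_R$ contains $\mathcal S$ and all triangles that Lemma 7 requires for $v\in\mathcal S$ and $\lambda_0\in I$. From now on, $y\in\mathbb R^{\mathcal V_R}$, and $\alpha$ runs over the triangles in $\mathcal V_R$. Then
$$
\|\eta\|^2\le C\sum_{\alpha:\,\lambda\ne\lambda_0}\delta_\alpha^2\quad\text{for each }\lambda_0\in I,\qquad
\|y-\beta\|^2\le C\sum_\alpha\delta_\alpha^2. \tag{13}
$$
For the second bound, suppose that all $\delta_\alpha$ vanish. Then $y-\beta$ vanishes on $\mathcal V_1$ and is affine along $\gamma_0,\gamma_1,\gamma_2$, so it vanishes on $\mathcal V_R$.

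With a constant $K>0$, define
$$
V=U+K\Pi,\qquad
\Pi=\zeta^2+\zeta'^2+\sum_\alpha\big(\delta_\alpha^2+6\mu_\alpha^2\delta_\alpha^2+\delta_\alpha^4\big).
$$
The term of $\alpha$ equals $\frac12\phi_0(\mu_\alpha+\delta_\alpha)+\frac12\phi_0(\mu_\alpha-\delta_\alpha)-\phi_0(\mu_\alpha)$ with $\phi_0(x)=x^2+x^4$. Each of these three arguments depends on a single edge, as do $\zeta$ and $\zeta'$. Hence, $V$ is a separable polynomial.

Let dots denote derivatives at $y$ in a fixed direction $\dot y$. Put $\rho=|\xi|+|\zeta|^{1/2}+|\zeta'|^{1/2}$, and define $a,b,h\ge0$ by
$$
a^2=\dot s^2+\dot\xi^2,\qquad
b^2=\dot\zeta^2+\dot\zeta'^2+\sum_\alpha\dot\delta_\alpha^2,\qquad
h^2=b^2+\|\eta\|^2a^2 .
$$
All following estimates hold on a small cube around $0$ that does not depend on $K$.

*Estimate of $\Pi$.* Dropping the index, the second derivative of the term of $\alpha$ is
$$
(2+12\mu^2+12\delta^2)\dot\delta^2+48\mu\delta\dot\mu\dot\delta+12\delta^2\dot\mu^2 .
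$$
For $|\mu|\le1/24$, this is at least $\dot\delta^2+\delta^2\dot\mu^2$. By (9) and (13), $|\dot\mu_\alpha-(\dot s+\lambda\dot\xi)|\le Cb$. Moreover, $|\dot s+\lambda\dot\xi|\ge ca$ for all $\lambda\in I$ with at most one exception $\lambda_0$. The first bound in (13) therefore gives
$$
\ddot\Pi\ge b^2+c\|\eta\|^2a^2-C\|y\|^2b^2\ge ch^2. \tag{14}
$$

*Estimate of $U$.* By (13), $\|\dot\eta\|\le Cb$. Each differentiation lowers the weight by at most two, so all first and second derivatives of $\Phi$ and $F$ are $O(\rho^8)$. We treat the terms of (12) in turn.

- By Lemma 9, the two copies of $\Phi$ contribute at least $c\rho^{16}a^2-C\rho^8(ab+b^2)$ to $\ddot U$.
- The term $F^\top\eta$ contributes at most $C\rho^8(\|\eta\|a^2+ab+b^2)$ in absolute value.
- The term $G$ contributes at most $C(\|\eta\|^2a^2+\|\eta\|ab+b^2)$ in absolute value.

With Young's inequality,
$$
\ddot U\ge c\rho^{16}a^2-C\rho^8ah-Ch^2\ge\tfrac c2\rho^{16}a^2-Ch^2. \tag{15}
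$$

For large $K$, (14) and (15) yield
$$
\ddot V\ge c\big(\rho^{16}a^2+b^2\big), \tag{16}
$$
so $V$ is convex on the cube.

It remains to identify the zero set. By (12), $V$ vanishes on $\mathcal A$, and $\nabla V(0)=0$ because $V$ has no linear terms. Let $y\notin\mathcal A$ lie in the cube, and apply (16) along the segment from $0$ to $y$ with $\dot y=y$. If $b>0$, then $\ddot V>0$ on the segment. If $b=0$, then $y=\beta$ and $\zeta=\zeta'=0$, so $\xi\ne0$. In this case $a>0$, and $\rho>0$ on the segment except at $0$. In both cases, $V(y)>0$.

Finally, if the cube is $\{\|y\|_\infty\le\kappa\}$, then $y\mapsto V(\kappa y)$ is a polynomial cost for cooperation for the goal (8). ∎
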